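# Sharp Limits on Posterior Contraction for the Proportional Hazards Stick-Breaking Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The proportional hazards stick-breaking process (PHSBP) of Alam and Linero is a dependent Dirichlet process whose weights depend on the covariates through one function $r(x)$, modeled with Bayesian additive regression trees. We determine how fast its normal mixture can learn a conditional density. We consider worst-case rates over bounded tilts of the normal density that are analytic in the outcome and $\alpha$-Hölder ($\alpha\le1$) in $D$ uniform covariates, with the base measure and the number of trees fixed. The minimax rate is $n^{-\alpha/(2\alpha+D)}$ up to logarithms. With the conjugate log-gamma leaf prior, we show that the posterior rate is exactly $(\log n\log\log n)^{-\alpha/D}$. We then show that no prior on $r$ meeting a mild lower-tail condition can improve on $n^{-\alpha/(2\alpha+2D)}$ by more than logarithms, so the process doubles the dimension. A symmetrized leaf prior, which is still conditionally conjugate, attains this limit up to logarithms. When $D>2\alpha$, no prior on $r$ that is independent of the other parameters attains the minimax rate.

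## 1 Introduction

Stick-breaking mixtures with covariate-dependent weights are a standard approach to Bayesian density regression (MacEachern, 2000; Rodríguez and Dunson, 2011). Most of them assign a separate regression function to every stick. Alam and Linero (2025) used the complementary log-log link to build a much more economical process, the PHSBP, in which all sticks share one function $r(x)$. Each random measure is then a Dirichlet process with concentration $e^{-r(x)}$. When $r$ has a Bayesian additive regression trees prior (BART, Chipman et al., 2010) with log-gamma leaves, the weights can be updated with one latent variable per observation.

Alam and Linero prove that their ordinal regression model contracts at the rate $(\log n/n)^{\alpha/(2\alpha+D)}$, and they anticipate comparable results for their other models. They also doubt that a varying concentration parameter is flexible enough in practice, and they use a non-proportional extension in their examples. Neither point is quantified for the PHSBP. In addition, their theorem assumes normal leaves, whereas their algorithm uses log-gamma leaves.

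Existing theory does not settle these questions. General support results for dependent Dirichlet processes rely on stick variables that can vary freely with $x$ (Barrientos et al., 2012; see also Iturriaga et al., 2022). Given $r$, the sticks of the PHSBP are perfectly dependent across $x$. For other density regression priors, both consistency (Pati et al., 2013) and adaptive rates (Norets and Pati, 2017; Li et al., 2023; Norets and Petterson, 2026) are known. The closest negative results concern Gaussian process priors (Castillo, 2008). In particular, van der Vaart and van Zanten (2011) show that an analytic prior can learn a finitely smooth truth only logarithmically fast. That result does not apply here, because the tree ensemble can be arbitrarily rough in $x$.

We give three results, all for the class and priors specified in Section 4.

- **An exact logarithmic rate.** With log-gamma leaves, the worst-case rate is $(\log n\log\log n)^{-\alpha/D}$. The upper and lower bounds agree up to constants.
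- **A limit on improvement.** Under a mild lower-tail condition, no prior on $r$ beats $n^{-\alpha/(2\alpha+2D)}$ by more than logarithms. Without the condition, the same holds for $n^{-\alpha/(2D)}$.
- **Priors that reach the limit.** Leaves with exponential tails attain $n^{-\alpha/(2\alpha+2D)}$ up to logarithms. With $T$ trees and normal leaves, $2D$ is replaced by $\{2+1/(2^T-1)\}D$, and this exponent is exact if $D=1$ or $T=1$.

Thus the ordinal rate does not extend to the PHSBP, and exchanging normal for log-gamma leaves turns a polynomial rate into a logarithmic one.

Section 2 reviews the model, and Section 3 rewrites it as a Gumbel convolution. Section 4 states the rates, Section 5 gives a three-component example, and Section 6 discusses what remains open. Proofs are in the Web Appendix.

## 2 Review of the Proportional Hazards Stick-Breaking Process

Write $\phi$ for the standard normal density and $\phi_\zeta$ for the normal density with mean and standard deviation $\zeta=(\mu,\sigma)$. Let $S_k=\sum_{j\le k}e^{\gamma_j}$ and $S_0=0$. The PHSBP mixture is
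$$
f(y\mid x)=\sum_{k\ge1}\varpi_k(x)\,\phi_{\zeta_k}\{y-h(x)\},\qquad
\varpi_k(x)=\exp(-S_{k-1}e^{r(x)})-\exp(-S_ke^{r(x)}).\tag{1}
$$
The atoms $\zeta_k$ are drawn independently from a base measure $H$. We take the $\gamma_k$ to be iid $\log\operatorname{Gam}(1,1)$ throughout. This is the choice that gives Dirichlet process marginals (Alam and Linero, 2025, Theorem 1), and it makes $(S_k)$ a unit-rate Poisson process.

**Trees.** A BART function is a sum of $T$ independent regression trees with iid leaf values $\lambda_{t\ell}$. As in the theory of Alam and Linero, a node of depth $k$ splits with probability $\nu^k$, where $\nu\in(0,1/2)$. We give the root depth one. A split uses a uniformly chosen coordinate and a uniformly chosen multiple of $2^{-\lceil\log_2n\rceil}$ in $(0,1)$.

**Leaf priors.** We compare three choices, each with fixed parameters.

1. *Log-gamma* leaves have $e^\lambda\sim\operatorname{Gam}(a,b)$.
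2. *Normal* leaves are centered Gaussian.
3. *Exponential-tailed* leaves have a density between $C^{-1}e^{-C|\lambda|}$ and $Ce^{-|\lambda|/C}$ for some $C$.

The third class contains the equal mixture of a log-gamma law and its reflection. Murray (2021) proposed this prior to remove the skewness of the log-gamma. It remains conditionally conjugate for likelihoods of the form $\exp(A\lambda-Be^\lambda)$, which is the form produced by Alam and Linero's augmentation.

## 3 A Gumbel Convolution Representation

Let $q(u)=\exp(-u-e^{-u})$ be the Gumbel density. Set $u_k=-\log S_k$, and let $\zeta(u)=\zeta_k$ for $u\in[u_k,u_{k-1})$. Integrating $q$ over these intervals shows that (1) is equivalent to
$$
f(y\mid x)=p_{r(x)}\{y-h(x)\},\qquad p_\rho=\int q(u-\rho)\,\phi_{\zeta(u)}\,du.\tag{2}
$$
We write $F_\rho$ for the mixing measure of $p_\rho$. We will often use
$$
q\le1,\qquad \|q'\|_1\le1,\qquad \int_{|u|>\Delta}q\le2e^{-\Delta}.\tag{3}
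$$

Up to location, all the conditional densities therefore lie on one analytic curve $\rho\mapsto p_\rho$. The following informal count explains our rates.

To reach accuracy $J^{-\alpha/D}$, the curve must visit about $J$ unrelated densities. Analyticity allows about $\log J$ visits per unit of $\rho$. Values of $\rho$ below $-C\log n$ are of no use, because there the Dirichlet process is close to $H$. Log-gamma leaves have a doubly exponential right tail, which rules out values above $C\log n$. This leaves $J\asymp\log n\log\log n$.

A heavier right tail lets $r$ travel further, but placing a breakpoint $u_k$ near $u>0$ costs about $u$ in log prior probability. The cost of $J$ locations is then about $J^2$ rather than $J$, which doubles the dimension.

## 4 Rates of Posterior Contraction

The data $\mathcal D_n$ are iid pairs with $X_i\sim\operatorname{Uniform}([0,1]^D)$ and $[Y_i\mid X_i]\sim f_0(\cdot\mid X_i)$. Like Alam and Linero, we use the integrated total variation distance $d(f,f_0)=\iint|f-f_0|\,dy\,dx$.

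**Assumption F.** Fix $\alpha\in(0,1]$ and $C_0\ge3000D/\alpha$. The class $\mathcal F$ consists of the conditional densities $f_0(y\mid x)=\phi(y)v(x,y)$ such that
$$
v\ge C_0^{-1},\qquad |v(x,y)-v(x',y)|\le C_0\|x-x'\|_\infty^\alpha,\qquad |\partial_y^kv|\le C_0^{k+1}k!\quad(k\ge0).
$$

The metric entropy of $\mathcal F$ is $\epsilon^{-D/\alpha}$ up to logarithms. Standard arguments (Yang and Barron, 1999) then give the minimax rate $n^{-\alpha/(2\alpha+D)}$, also up to logarithms.

**Condition P.** The parameters $\gamma,\zeta,r,h$ are independent. Under $H$, $\mu\sim\operatorname{Normal}(0,\sigma_0^2)$ and $\sigma^{-2}\sim\operatorname{Gam}(a_\sigma,b_\sigma)$ independently, with fixed hyperparameters. The function $h$ has a BART prior with normal leaves. Every BART prior has a fixed number of trees.

We call $\epsilon_n$ an *upper rate* if, for some $C$,
$$\sup_{f_0\in\mathcal F}\mathbb E_{f_0}\Pi\{d(f,f_0)>C\epsilon_n\mid\mathcal D_n\}\to0.$$
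We call it a *lower rate* if, for some $c>0$ and some sequence $f_{0n}\in\mathcal F$,
$$\mathbb E_{f_{0n}}\Pi\{d(f,f_{0n})\le c\epsilon_n\mid\mathcal D_n\}\to0.$$

**Theorem 1.** *Suppose Condition P holds and $r$ has a BART prior with log-gamma leaves. Then $(\log n\log\log n)^{-\alpha/D}$ is both an upper rate and a lower rate.*

The next result does not require $r$ to be built from trees.

**Theorem 2.** *Suppose Condition P holds, and let $r$ have any prior, possibly depending on $n$.*

*(a) If $\Pi\{\inf_xr(x)\ge-B\}\ge n^{-B}$ for some constant $B$ and all large $n$, then $(n\log^4n)^{-\alpha/(2\alpha+2D)}$ is a lower rate.*

*(b) In all cases, $(n\log^4n)^{-\alpha/(2D)}$ is a lower rate.*

**Remark 1.** The condition in (a) holds for BART with any fixed leaf distribution, and for any fixed prior on bounded functions. The rate in (b) is polynomially slower than the minimax rate whenever $D>2\alpha$, and so whenever $D\ge3$.

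**Theorem 3.** *Suppose Condition P holds and $r$ has a BART prior with $T$ trees. There is a constant $C$ for which the following hold.*

*(a) With exponential-tailed leaves, $n^{-\alpha/(2\alpha+2D)}(\log n)^C$ is an upper rate.*

*(b) With normal leaves and $\kappa=2+1/(2^T-1)$, the sequence $n^{-\alpha/(2\alpha+\kappa D)}(\log n)^C$ is an upper rate. If $D=1$ or $T=1$, then $n^{-\alpha/(2\alpha+\kappa D)}(\log n)^{-C}$ is a lower rate.*

Part (a) shows that the exponent in Theorem 2(a) is best possible. By part (b), one tree with normal leaves triples the dimension, and the multiplier decreases to two as trees are added.

**Remark 2.** All the lower rates remain valid if $(\sigma_0,a_\sigma,b_\sigma)$ has a fixed hyperprior, as in the default specification of Alam and Linero. The upper rate in Theorem 1 uses the derivative bounds in Assumption F only for $k\le1$. The logarithmic rate is therefore the same whether $v$ has one bounded derivative in $y$ or is analytic.

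## 5 Illustration

Logarithmic contraction also occurs at fixed, parametric truths. For $D\ge2$, consider three normal components with linear weights:
$$
f_0(y\mid x)=\frac{1+x_1}{20}\,\phi(y+1)+\frac{16-x_1-x_2}{20}\,\phi(y)+\frac{3+x_2}{20}\,\phi(y-1).\tag{4}
$$

**Proposition 1.** *Under the prior of Theorem 1 and the truth (4), there is $c>0$ such that $\mathbb E_{f_0}\Pi\{d(f,f_0)\le c/\log n\mid\mathcal D_n\}\to0$.*

The densities in (4) form a two-dimensional surface, and the posterior must try to fill it with a curve of length $O(\log n)$.

## 6 Discussion

Two separate features limit the PHSBP. The right tail of the log-gamma prior causes the logarithmic rate, and Murray's symmetrized prior removes this problem while keeping conditional conjugacy. The Poisson spacing of the $S_k$ causes the doubling of the dimension. This spacing is also what makes the marginals Dirichlet processes.

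Several questions remain. For normal leaves with $D,T\ge2$, we only locate the dimension multiplier between $2$ and $2+1/(2^T-1)$. We do not know whether the condition in Theorem 2(a) can be dropped, and our upper rates do not cover hyperpriors on $H$. The results are asymptotic for fixed $T$, so with many trees the leaf priors may behave alike until $n$ is very large. Finally, our lower bounds do not apply to the non-proportional process, and they give a quantitative reason to allow $r$ to depend on the component index.

# Web Appendix

## S.1 Notation and Standard Tools

Constants $c,C>0$ may change between lines and do not depend on $n$ or on $f_0\in\mathcal F$. We take $n$ large, and write $\operatorname{polylog}(n)$ for a fixed power of $\log n$. The integer $J$ is always a power of $2^D$, and $Q_0,\dots,Q_{J-1}$ are the dyadic cubes of side $J^{-1/D}$.

Let $Z_n=\int\prod_i(f/f_0)(Y_i\mid X_i)\,d\Pi$. Let $\operatorname{KL}(f_0,\epsilon)$ be the set of $f$ for which $\iint f_0\log(f_0/f)$ and $\iint f_0\log^2(f_0/f)$ are both at most $\epsilon^2$. We use two standard facts.

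**(G1)** If $U\to\infty$, $\Pi(A)\le e^{-U}$, and $Z_n\ge e^{-U/2}$ with probability tending to one, then $\mathbb E\,\Pi(A\mid\mathcal D_n)\to0$. Indeed, the numerator of the posterior probability has expectation at most $\Pi(A)$. Castillo (2008) uses this device for lower bounds.

**(G2)** Let $\epsilon_n\to0$ and $W=n\epsilon_n^2\to\infty$. Suppose $\inf_{f_0\in\mathcal F}\Pi\{\operatorname{KL}(f_0,\epsilon_n)\}\ge e^{-W}$. Suppose also that a set of prior probability at least $1-e^{-5W}$ is covered by $e^{CW}$ balls of $d$-radius $\epsilon_n$. Then $\epsilon_n$ is an upper rate. This is Theorem 2.1 of Ghosal et al. (2000), with constants as in Ghosal and van der Vaart (2001). The bounds in its proof are uniform in $f_0$.

We also need two properties of the tree prior.

**(T1)** The number of leaves exceeds $k$ with probability at most $e^{-ck\log k}$ for large $k$ (compare Ročková and Saha, 2019). There are at most $4^k$ rooted subtrees made of $k$ branch nodes. In each, at least half the nodes have depth above $\log_2k-1$, so a union bound applies.

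**(T2)** The balanced tree with $k=2^l\le n$ leaves that halves the coordinates cyclically has probability at least $e^{-Ck\log n}$. Each of its nodes contributes a factor of at least $n^{-C}$.

## S.2 Proof of the Lower Rates

The first two lemmas describe the curve in (2).

**Lemma 1.** *Let $a(u)$ be measurable with values in the unit ball of a separable Banach space. On any unit interval, $\rho\mapsto\int q(u-\rho)a(u)\,du$ is within $2^{2-k}$ of its Taylor polynomial of degree $k-1$ about the midpoint. The Taylor coefficients have norm at most $2$.*

**Lemma 2.** *Let $|a(\zeta)|\le1$, $\delta\in(0,1)$, and $U>0$. For any $H$, with prior probability at least $1-2e^{-U}$,*
$$\Big|\int a\,dF_\rho-\int a\,dH\Big|\le2\delta\quad\text{for all }\rho\le-\log(18U/\delta^2).$$

Given $J$, set $m=\lceil200\log J\rceil$. Let $b(\rho)\in\mathbb R^{4m}$ list the integrals of $p_\rho$ against $\cos(2\pi ly)$ and $\sin(2\pi ly)$ for $1\le l\le2m$. Call a parameter value, and the resulting $f$, *$(I,J)$-simple* if there is a union $\mathcal R$ of at most $I$ closed unit intervals such that
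$$
\text{for every }x\text{ there is }\rho\in\mathcal R\text{ with }\|b\{r(x)\}-b(\rho)\|_\infty\le4J^{-2}.
$$
This places no restriction on $h$ or on the roughness of $r$.

**Lemma 3.** *For all large $J$ there is $f_J\in\mathcal F$ with $|f_J/\phi-1|\le J^{-\alpha/D}$ such that $d(f,f_J)\ge cJ^{-\alpha/D}$ whenever $f$ is $(I,J)$-simple and $I\le J/(2000\log J)$.*

**Lemma 4.** *Let $J\le n$ and $\log n\le U\le n^2$. With prior probability at least $1-e^{-U}$, $f$ is $(I,J)$-simple, where:*

*(a) $I=C\log n$ for log-gamma leaves;*

*(b) $I=C\sqrt U\log n$ for any prior on $r$;*

*(c) $I=U^{1/\kappa}\operatorname{polylog}(n)$ for normal leaves, if $D=1$ or $T=1$.*

**Lemma 5.** *The following hold with probability tending to one.*

*(a) For any prior on $r$, if $f_0$ and $\mathbb E_{f_0}Y^4$ are bounded by constants, then $Z_n\ge e^{-Cn}$.*

*(b) Under the condition of Theorem 2(a), if $|f_0/\phi-1|\le\epsilon\le1/2$ and $n\epsilon^2/\log n\to\infty$, then $Z_n\ge e^{-3n\epsilon^2}$.*

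**Lower rates in Theorems 1–3.** Take $f_{0n}=f_J$, with $U$ and $J$ chosen as follows.

| Result | $U$ | Order of $J$ | Lemmas |
|---|---|---|---|
| Theorem 1 | $Cn$ | $\log n\log\log n$ | 4(a), 5(a) |
| Theorem 2(a) | $6nJ^{-2\alpha/D}$ | $(n\log^4n)^{D/(2\alpha+2D)}$ | 4(b), 5(b) |
| Theorem 2(b) | $Cn$ | $(n\log^4n)^{1/2}$ | 4(b), 5(a) |
| Theorem 3(b) | $6nJ^{-2\alpha/D}$ | $n^{D/(2\alpha+\kappa D)}\operatorname{polylog}(n)$ | 4(c), 5(b) |

In each row, a large enough constant or logarithmic factor in $J$ gives $I\le J/(2000\log J)$. Lemmas 4 and 5 with (G1) show that the posterior probability of being $(I,J)$-simple tends to one. Lemma 3 then gives the lower rate $J^{-\alpha/D}$.

For Remark 2, note that Lemma 4 holds conditionally on $H$, uniformly in $H$. In Lemma 5, restricting the hyperparameters to a compact set changes the bound on $Z_n$ only through constants. ∎

**Proof of Proposition 1.** Let $\hat p$ be the characteristic function of $p$, and put $\Phi(p)=(|\hat p(\pi)|,|\hat p(\pi/2)|)$. This map is translation invariant and Lipschitz in $L_1$. With $s=(4+x_1+x_2)/20$ and $t=(2+x_2-x_1)/20>0$,
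$$\Phi\{f_0(\cdot\mid x)\}=\Big(e^{-\pi^2/2}(1-2s),\ e^{-\pi^2/8}\sqrt{(1-s)^2+t^2}\Big).$$
This is injective in $(x_1,x_2)$, with Jacobian bounded away from zero. Hence $\Phi\{f_0(\cdot\mid X)\}$ has a bounded density in the plane.

Apply Lemma 2, with $\delta=1/n$ and $U=n^3$, to the real and imaginary parts of $\hat\phi_\zeta$ at the two frequencies. Combine this with the bound $\sup r\le3T\log n$ from the proof of Lemma 4(a). By (3), outside prior probability $e^{-n^2}$, all the points $\Phi\{f(\cdot\mid x)\}$ lie within $C/n$ of a curve of length $C\log n$.

The $\eta$-neighborhood of such a curve has area at most $C\eta\log n$ for $\eta\le1$. When $\eta$ is a small multiple of $1/\log n$, it contains $\Phi\{f_0(\cdot\mid X)\}$ with probability at most $1/2$. Therefore $d(f,f_0)\ge c/\log n$. Lemma 5(a) and (G1) finish the proof. ∎

## S.3 Proof of the Upper Rates

Let $\mathcal Z_a=\{(\mu,\sigma):|\mu|\le a,\ 1/a\le\sigma\le e^{a^2}\}$. Under Condition P, $H(\mathcal Z_a^c)\le Ce^{-ca^2}$.

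**Lemma 6.** *For $a\ge2$ and $\delta<1/2$, the kernels $\phi_\zeta$ with $\zeta\in\mathcal Z_a$ have measurable approximations, with $L_1$ error at most $\delta$, in one linear space of dimension at most $Ca^4\log^2(1/\delta)$.*

**Lemma 7.** *Let $n^c\le W\le n$. For each of the three leaf priors, a set of prior probability at least $1-e^{-5W}$ is covered by $e^{CW}$ balls of $d$-radius $C/n$.*

A *finite configuration* consists of breakpoints $u_1^*\ge\dots\ge u_N^*=0$, atoms $\zeta_1^*,\dots,\zeta_N^*$ with $|\mu_k^*|\le a$ and $1/a\le\sigma_k^*\le2$, and a function $r^*$. Define $p^*_\rho$ as in (2), with $u_0^*=\infty$ and the integral restricted to $u\ge0$. We call the atom $(0,2)$ *broad*.

**Lemma 8.** *Let $1\le N,a\le n$, $\epsilon\le1/2$, and $n^{-5}\le\delta\le\epsilon^5$. Let $f_0\in\mathcal F$, and let $f_1$ be a conditional density with $|f_1/f_0-1|\le\epsilon$. Suppose that, for every $x$, $\|p^*_{r^*(x)}-f_1(\cdot\mid x)\|_1\le C\delta$ and the broad atoms have total weight at least $\delta/2$. Then*
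$$\Pi\{\operatorname{KL}(f_0,C\epsilon)\}\ge e^{-CN(u_1^*+a^2+\log n)}\ \Pi(\|r-r^*\|_\infty\le n^{-7}).$$

**Lemma 9.** *For $f_0\in\mathcal F$, each $f_0(\cdot\mid x)$ is within $n^{-5}$ in $L_1$ of a mixture of $\operatorname{polylog}(n)$ normals with $|\mu|,\,1/\sigma\le\operatorname{polylog}(n)$ and $\sigma\le1$.*

By Lemma 7 and (G2), it remains to bound the prior mass.

### Upper rate in Theorem 1

We lay the covariate space along a space-filling curve and then invert the Gumbel convolution. The inversion uses a deconvolution kernel of the usual kind (Fan, 1991).

*Step 1: deconvolution.* Let $L=\lfloor(\log n)/4\rfloor$, $s=\alpha/D$, and $\Omega=(s/4)\log L$. There is a surjection $P:[L,2L]\to[0,1]^D$ with $\|P(u)-P(u')\|_\infty\le C(|u-u'|/L)^{1/D}$ (Milne, 1980). Extend $P$ to $\mathbb R$ by constants and put $v_u=v\{P(u),\cdot\}$. Then
$$\|v_u-v_{u'}\|_\infty\le C(|u-u'|/L)^s.\tag{S.1}$$

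Choose a real, even function $K$ with $\int K=1$ whose Fourier transform is smooth and supported in $[-1,1]$. Put $K_\Omega(u)=\Omega K(\Omega u)$. With the convention $\hat K(\xi)=\int K(u)e^{-i\xi u}du$, the transform of $u\mapsto q(-u)$ is $\Gamma(1-i\xi)$. Define the real function $G$ by
$$\hat G(\xi)=\hat K(\xi/\Omega)/\Gamma(1-i\xi),$$
so that $\int G=1$.

By Stirling's formula and Cauchy's estimates, $1/\Gamma(1-i\xi)$ and its first two derivatives are $O\{(1+|\xi|)^Ce^{\pi|\xi|/2}\}$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\int(1+|u|)|G(u)|\,du\le C(\|\hat G\|_2+\|\hat G''\|_2)\le Ce^{2\Omega}=CL^{s/2}.$$

Let $w=G*v$, with convolution in $u$. By (S.1), $\|w_u-v_u\|_\infty\le CL^{-s/2}$. Thus $w_u$ is positive and bounded, and $\phi w_u$ is a probability density. Moreover,
$$\|(\phi w_u)'\|_1\le CL,\qquad \int q(u-\rho)\,w_u\,du=(K_\Omega*v)_\rho,\qquad\|(K_\Omega*v)_\rho-v_\rho\|_\infty\le C(L\Omega)^{-s}.$$

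Take $J\asymp L\Omega$. On $Q_j$, let $r^*$ equal a point of $[L,2L]$ that $P$ maps to the center of $Q_j$. Then $f_1(\cdot\mid x)=\phi\,(K_\Omega*v)_{r^*(x)}$ satisfies $|f_1/f_0-1|\le\epsilon$, where $\epsilon=C(L\Omega)^{-s}$.

*Step 2: discretization.* Put $\delta=L^{-10}$ and divide $[0,3L]$ into intervals $E$ of length $\delta$. Use the average of $\phi w_u$ over $u\in E$ as a mixing density for normals of scale $\sigma=\delta/L$. Truncate it to $[-L,L]$, round the means to multiples of $\sigma\delta$, and mix in the broad atom with weight $\delta$. Each operation has $L_1$ error $O(\delta)$, so we obtain a mixture of $O(L^{22})$ normals within $C\delta$ of the average.

Subdivide $E$ in proportion to the mixture weights, and let $\zeta^*(u)$ be the corresponding atom on each piece. Then
$$\Big\|\int_Eq(u-\rho)\{\phi_{\zeta^*(u)}-\phi w_u\}\,du\Big\|_1\le C\delta^2\inf_Eq(\cdot-\rho)+2\delta\operatorname{osc}_Eq(\cdot-\rho).$$
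By (3), these bounds sum to $O(\delta)$. For $\rho\in[L,2L]$, the Gumbel mass outside $[0,3L]$ is at most $2e^{-L}\le\delta$. The broad atoms have weight at least $\delta^2\sum_E\inf_Eq(\cdot-\rho)\ge\delta/2$. Hence Lemma 8 applies with $N,a,u_1^*\le\operatorname{polylog}(n)$.

*Step 3: prior mass.* Represent $r^*$ by one tree, and let every other tree be a single leaf near zero. The log-gamma density is at least $e^{-C\sqrt n}$ on $[-1,2L+1]$. By (T2) and Lemma 8,
$$-\log\Pi\{\operatorname{KL}(f_0,C\epsilon)\}\le\sqrt n\operatorname{polylog}(n)=o(n\epsilon^2).$$
Since $L\Omega\asymp\log n\log\log n$, the result follows. ∎

### Upper rates in Theorem 3

Set $\kappa=2$ for exponential-tailed leaves. Take $J\asymp n^{D/(2\alpha+\kappa D)}$, $\epsilon=CJ^{-\alpha/D}$, $\delta=n^{-5}$, and $\Delta=6\log n$. On each cube, let $f_1$ equal $f_0$ at the center of the cube.

We store these $J$ densities on disjoint stretches of the line, much as Maiorov and Pinkus (1999) store many functions in a single activation function. Assign $Q_j$ the block $[2j\Delta,(2j+2)\Delta]$ and the value $r^*=(2j+1)\Delta$. Take the mixture from Lemma 9 and add the broad atom with weight $\delta$. Subdivide the block so that $q(\cdot-r^*)$, conditioned on the block, gives the pieces these weights. By (3), Lemma 8 applies, and
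$$N(u_1^*+a^2+\log n)\le J^2\operatorname{polylog}(n).$$

With exponential-tailed leaves, one tree represents $r^*$. Its $J$ leaves have size $O(J\Delta)$, so (T2) gives $-\log\Pi(\|r-r^*\|_\infty\le n^{-7})\le J^2\operatorname{polylog}(n)$.

With normal leaves, number the cubes so that the binary digits of $j$ record the path to $Q_j$ in the balanced tree. Let $a_t=(2^t-1)/(2^T-1)$, and let $J_t$ be the largest power of two not exceeding $J^{a_t}$. Tree $t$ is the balanced tree with $J_t$ leaves. It carries the contribution to $2j\Delta$ of digits $\log_2J_{t-1}+1$ through $\log_2J_t$, and the first tree also carries the constant $\Delta$.

The leaves of tree $t$ have size $O(\Delta J/J_{t-1})$. Its cost in log prior probability is therefore at most
$$J_t(J/J_{t-1})^2\operatorname{polylog}(n)\le J^{2+a_t-2a_{t-1}}\operatorname{polylog}(n)=J^\kappa\operatorname{polylog}(n).$$
In both cases $J^\kappa\asymp n\epsilon^2$, so (G2) holds with $\epsilon_n=\epsilon\operatorname{polylog}(n)$. ∎

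## S.4 Proofs of Lemmas

**Proof of Lemma 1.** The function $q$ is entire, and for $|\operatorname{Im}z|\le1$,
$$\int|q(u-z)|\,du=1/\cos(\operatorname{Im}z)<2.$$
Cauchy's formula on the unit circle about the midpoint bounds each Taylor coefficient by $2$. The remainder is at most $2\sum_{l\ge k}2^{-l}$. ∎

**Proof of Lemma 2.** Let $\xi_k=a(\zeta_k)-\int a\,dH$. Let $R$ be the continuous function with $R(0)=0$ and slope $\xi_k$ on $(S_{k-1},S_k)$. Put $\beta=\delta/18$. Since $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le1/2$,
$$\mathbb E\exp\{\beta e^{\gamma_k}(\pm\xi_k-\delta)\}=\mathbb E\{1-\beta(\pm\xi_k-\delta)\}^{-1}\le1-\beta\delta+18\beta^2=1.$$
By the maximal inequality for nonnegative supermartingales, $|R(s)|\le\delta s+U/\beta$ at every $s=S_k$ with probability at least $1-2e^{-U}$. Linearity between the $S_k$ extends this to all $s$. With $\theta=e^\rho$, integration by parts gives
$$\Big|\int a\,dF_\rho-\int a\,dH\Big|=\Big|\int_0^\infty\theta^2e^{-\theta s}R(s)\,ds\Big|\le\delta+\theta U/\beta\le2\delta.\qquad∎$$

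**Proof of Lemma 3.** We count sign patterns, following the approach to nonlinear approximation of Warren (1968) and Maiorov and Ratsaby (1999).

*Step 1: a family of densities.* Put $M=2m+1$ and $\epsilon=J^{-\alpha/D}$. For $|i|\le m$, define the Fejér kernels
$$\chi_i(y)=\frac1M\sum_{|l|<M}\Big(1-\frac{|l|}M\Big)\cos\{2\pi l(y-i/M)\}.$$
They are nonnegative and sum to one, with $\int_0^1\chi_i=1/M$ and $\int_0^1\chi_i^2\ge2/(3M)$. For $1\le i\le m$, the functions $\tau_i=\chi_i-\chi_{-i}$ are odd and satisfy $\sum_i|\tau_i|\le1$.

Let $\Lambda_j(x)=\min\{1,4J^{1/D}\operatorname{dist}_\infty(x,\mathbb R^D\setminus Q_j)\}$. This equals one on the *core* of $Q_j$, the concentric cube of half the side. For signs $\omega_{ji}=\pm1$, set
$$\psi_j=\sum_{i=1}^m\omega_{ji}\tau_i,\qquad f_\omega(y\mid x)=\phi(y)\Big\{1+\epsilon\sum_j\Lambda_j(x)\psi_j(y)\Big\}.$$
Oddness makes $f_\omega$ a conditional density, and the term in braces has Hölder constant at most $8$. Bernstein's inequality gives
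$$\epsilon|\psi_j^{(k)}|\le\epsilon(2\pi M)^k\le\epsilon e^{2\pi M/C_0}C_0^kk!\le C_0^kk!,$$
because $M\le401\log J$ and $C_0\ge3000D/\alpha$. Hence $f_\omega\in\mathcal F$.

We have $\omega_{ji}\psi_j\ge2\chi_i-1$, and $\sum_{k\in\mathbb Z}\phi(y+k)$ is within $0.01$ of one. For $x$ in the core of $Q_j$, symmetry therefore gives
$$\omega_{ji}\int f_\omega(y\mid x)\tau_i(y)\,dy=2\epsilon\,\omega_{ji}\int\phi\,\psi_j\chi_i\ge\frac{2\epsilon}M\Big(\frac13-0.01\Big)\ge\frac{\epsilon}{2M}.\tag{S.2}$$

*Step 2: the patterns that simple densities can produce.* Let $f$ be $(I,J)$-simple, and take any points $x_j$. Then
$$\int f(y\mid x_j)\tau_i(y)\,dy=\int p_{r(x_j)}(y)\,\tau_i\{y+h(x_j)\}\,dy.\tag{S.3}$$
Round $h(x_j)$ modulo one to a multiple of $J^{-2}$. This changes (S.3) by at most $2\pi MJ^{-2}$. The result is a linear form in $b\{r(x_j)\}$ whose coefficients have $\ell_1$ norm at most $4$.

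Next, replace $r(x_j)$ by the point of $\mathcal R$ supplied by simplicity, and round its offset within its unit interval to a multiple of $J^{-2}$. Finally, replace $b$ on that interval by its Taylor polynomial with $\lceil2\log_2J\rceil\le3\log J$ terms. Call the resulting number $z_{ji}$. By (3) and Lemma 1, it differs from (S.3) by $O(MJ^{-2})$. This is at most $\epsilon/(4M)$ for large $J$, since $\epsilon\ge1/J$.

For each $j$, the interval index, offset and shift have at most $J^6$ possible values. Once these are fixed, the $Jm$ numbers $z_{ji}$ are fixed linear forms in the Taylor coefficients. The number of those coefficients is at most $I\cdot3\log J\cdot4m\le Jm/100$.

The signs of a linear space of functions have VC dimension at most the dimension of the space. By Sauer's lemma (Sauer, 1972), the forms produce at most $(100e)^{Jm/100}\le e^{0.06Jm}$ sign patterns, where zero counts as positive. Over all simple $f$ and all choices of the $x_j$, the number of patterns is at most $J^{6J}e^{0.06Jm}\le e^{0.09Jm}$.

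*Step 3: choosing $\omega$.* By Hoeffding's inequality, a uniformly random $\omega$ is within Hamming distance $Jm/4$ of a given pattern with probability at most $e^{-Jm/8}$. Some $\omega$ therefore differs from every pattern in at least $Jm/4$ places. Put $f_J=f_\omega$.

Given a simple $f$, choose $x_j$ in the core of $Q_j$ so that $\|f(\cdot\mid x_j)-f_J(\cdot\mid x_j)\|_1$ is at most its average over the core. By (S.2), each sign disagreement gives $|\int(f-f_J)(y\mid x_j)\tau_i(y)\,dy|\ge\epsilon/(4M)$. Since $\sum_i|\tau_i|\le1$,
$$d(f,f_J)\ge\frac{2^{-D}}J\cdot\frac{Jm}4\cdot\frac\epsilon{4M}\ge\frac{2^{-D}\epsilon}{48}.\qquad∎$$

**Proof of Lemma 4.** Apply Lemma 2 to each coordinate of $b$, with $\delta=J^{-2}$ and with $n^3$ in place of $U$. Outside probability $2ne^{-n^3}$,
$$\|b(\rho)-b(-8\log n)\|_\infty\le4J^{-2}\quad\text{for all }\rho\le-8\log n.$$

(a) By (T1), the expected number of leaves is finite. A log-gamma leaf exceeds $3\log n$ with probability at most $Ce^{-cn^3}$. Hence $\sup r\le3T\log n$ outside probability $Ce^{-cn^3}$, and it suffices to cover $[-8\log n,3T\log n]$.

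(b) For integers $i\ge0$, the events that $[i,i+1)$ contains some $u_k$ are independent, with probabilities at most $e^{-i}$. The probability that at least $k$ of them occur is at most
$$\sum_{0\le i_1<\dots<i_k}e^{-i_1-\dots-i_k}=e^{-k(k-1)/2}\prod_{l=1}^k(1-e^{-l})^{-1}\le3e^{-k(k-1)/2}.$$
Outside probability $3e^{-2U}$, at most $2\sqrt U+2$ of these intervals are therefore occupied.

Put $\Delta=3\log n$. The set
$$[-8\log n,\Delta]\cup\bigcup_{u_k\ge0}[u_k-\Delta,u_k+\Delta]$$
is then covered by $C\sqrt U\log n$ unit intervals. If $\rho>\Delta$ lies outside this set, let $\rho'$ be the nearest point of the set to its left. The function $\zeta(u)$ is constant on $(\rho'-\Delta,\rho+\Delta)$. By (3), $\|p_\rho-p_{\rho'}\|_1\le8n^{-3}\le4J^{-2}$.

(c) By (T1), $\sum_{t,\ell}(1+\lambda_{t\ell}^2)$ has a finite exponential moment. It is therefore at most $CU$ outside probability $e^{-2U}$. On this event we cover the range of $r$.

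For each $x$, round $1+|\lambda|$ down to a power of two, $v_t$, where $\lambda$ is the value of tree $t$ at $x$. There are $\operatorname{polylog}(n)$ possible vectors $(v_t)$. Fix one, relabel so that $v_1\ge\dots\ge v_T$, and put $v_{T+1}=1$. Let $I'$ be the number of unit intervals needed to cover the corresponding values of $r$.

Tree $t$ has at most $CU/v_t^2$ leaves of the specified size. If $D=1$, leaves are intervals. A nonempty intersection of such leaves from trees $1,\dots,t$ is determined by its left endpoint, which is an endpoint of one of them. There are thus at most $CU/v_t^2$ such intersections. For $T=1$ this count holds in any dimension. The remaining trees contribute $O(v_{t+1})$, so
$$I'\le Cv_1,\qquad I'\le CUv_{t+1}/v_t^2\quad(1\le t\le T).$$
Raise these inequalities to the powers $1,2^{-1},\dots,2^{-T}$ and multiply. The $v_t$ cancel, leaving $(I')^{2-2^{-T}}\le CU^{1-2^{-T}}$. Equivalently, $I'\le CU^{1/\kappa}$. ∎

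**Proof of Lemma 5.** (a) The weights are independent of $(\zeta,h)$. Concavity of the logarithm gives
$$\mathbb E_\Pi\log f(y\mid x)\ge\mathbb E_\Pi\log\phi_{\zeta_1}\{y-h(x)\}\ge-C(1+y^2).$$
By Jensen's inequality, $\log Z_n\ge-C\sum_i(1+Y_i^2)$. Chebyshev's inequality completes the argument.

(b) Consider the event that $\inf r\ge-B$, $S_1\ge e^B\log n$, and $|\mu_1|,|\sigma_1-1|,\|h\|_\infty\le1/n$. It has prior probability at least $n^{-C}$. On this event $\varpi_1(x)\ge1-1/n$, so $\log f(y\mid x)\ge\log\phi(y)-C(1+y^2)/n$. Consequently,
$$\log Z_n\ge-C\log n-\frac Cn\sum_i(1+Y_i^2)-\sum_i\log\frac{f_0(Y_i\mid X_i)}{\phi(Y_i)}.$$
The last sum has mean at most $n\epsilon^2$ and variance at most $4n\epsilon^2$. Chebyshev's inequality again gives the claim. ∎

**Proof of Lemma 6.** The kernel $\phi_{(z_1,e^{z_2})}$ is holomorphic in $(z_1,z_2)$ and bounded in $L_1$ on $|z_1|,|z_2|\le1/2$. On $|z_1|,|z_2|\le1/4$, a Taylor polynomial with $O\{\log^2(1/\delta)\}$ terms therefore has error at most $\delta$. By a change of location and scale, the same holds on any box $|\mu-\mu'|\le\sigma'/4$, $|\log(\sigma/\sigma')|\le1/4$. The set $\mathcal Z_a$ is covered by $O(a^4)$ such boxes. ∎

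**Proof of Lemma 7.** Put $a=\log n$. Partition $\mathcal Z_a$ into fewer than $n^3$ cells on which $\phi_\zeta$ has $L_1$ diameter at most $1/n$, and add $\mathcal Z_a^c$ as a final cell. Apply Lemma 2 to the cell indicators, with $\delta=n^{-4}$ and $U=n^3$. Outside probability $2n^3e^{-n^3}$, all the $p_\rho$ with $\rho\le-12\log n$ are within $C/n$ of each other. We may thus replace $r$ by $\max(r,-12\log n)$.

Outside probability $e^{-cn^2}$, all of the following hold:

- $u_1\le n^2$ and $n^{13}\le S_{n^{14}}\le n^{15}$;
- $\zeta_k\in\mathcal Z_n$ for all $k\le n^{14}$;
- all leaves of $r$ and $h$ are at most $n^2$ in absolute value.

For $\rho\ge-12\log n$, the atoms with $k>n^{14}$ then carry weight at most $e^{-n}$, and we discard them.

Call $k\le n^{14}$ *exceptional* if $u_{k-1}>0$ or $\zeta_k\notin\mathcal Z_a$. The number of indices of the first kind is one plus a $\operatorname{Poisson}(1)$ variable. There are $N$ or more of the second kind with probability at most $(Cn^{14}e^{-c\log^2n})^N$. Take $N=\lceil C_1W/\log n\rceil$ with $C_1$ large. Using (T1), outside probability $e^{-6W}$ there are $O(N)$ exceptional indices and $O(N)$ leaves.

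List the tree structures. Round the leaf values, and the finite entries of $(u_k,u_{k-1},\mu_k,\log\sigma_k)$ for exceptional $k$, to multiples of $n^{-3}$. This leaves $e^{CN\log n}\le e^{CW}$ possibilities. The rounding error is $O(1/n)$, by (3) and $\sigma_k\ge1/n$.

The other atoms lie in $\mathcal Z_a$ and occupy $u\le0$. Their contribution to $p_\rho$ has norm at most $2/n$ for $\rho>\log n$. Cover $[-12\log n,\log n]$ by unit intervals. By Lemmas 1 and 6, on each interval the contribution is within $C/n$ of a polynomial of degree $O(\log n)$, whose coefficients are bounded and lie in a fixed space of dimension $O(\log^6n)$. A volume bound covers these piecewise polynomials by $e^{\operatorname{polylog}(n)}\le e^W$ balls of radius $C/n$. ∎

**Proof of Lemma 8.** Put $\eta=n^{-7}$. Require $\|r-r^*\|_\infty\le\eta$ and $\|h\|_\infty\le\eta$. For $k\le N$, also require
$$u_k-u_k^*\in\Big(\frac{(N-k)\eta}N,\frac{(N-k+1)\eta}N\Big),\qquad|\mu_k-\mu_k^*|\le\eta,\qquad|\log(\sigma_k/\sigma_k^*)|\le\eta.$$
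These constraints keep the $u_k$ in decreasing order. On that region, $(u_1,\dots,u_N)$ has density $\exp(-e^{-u_N}-\sum_ku_k)$. The density of $(\mu_k,\log\sigma_k)$ is at least $e^{-Ca^2}$. The event therefore has at least the stated probability.

On this event, the first $N$ weights change by $O(N\eta)=o(\delta)$ in total, and each kernel changes by $O(a\eta)=o(\delta)$ in $L_1$. The later atoms have total weight $O(\delta)$, because $f_1$ integrates to one. Hence $\|f(\cdot\mid x)-f_1(\cdot\mid x)\|_1\le C\delta$. The broad atoms ensure that $f\ge c\delta f_1$.

For $z\ge c\delta$ we have $\log^2z\le C\log^2(1/\delta)|z-1|$. Since $f_0\le2f_1$,
$$\iint f_0\log^2(f_1/f)\le C\delta\log^2(1/\delta)\le C\epsilon^4.$$
By Cauchy–Schwarz, $|\iint f_0\log(f_1/f)|\le C\epsilon^2$. The first two moments of $\log(f_0/f_1)$ under $f_0$ are also $O(\epsilon^2)$. Adding the two log ratios shows that $f\in\operatorname{KL}(f_0,C\epsilon)$. ∎

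**Proof of Lemma 9.** We correct the mixing density as in Kruijer et al. (2010), and then match moments as in Ghosal and van der Vaart (2001).

Write $p=f_0(\cdot\mid x)$. Cauchy's estimate on a circle of radius $1/\{2C_0(1+|y|)\}$ gives
$$|p^{(k)}(y)|\le Ck!\,\{2C_0(1+|y|)\}^k\phi(y).$$
Set $m=\lceil\log n\rceil$, $\sigma=m^{-2}$, $g_k=(-\sigma^2/2)^kp^{(2k)}/k!$, and $g=\sum_{k<m}g_k$. For $k\le m$,
$$|g_k(y)|\le C\phi(y)\{4C_0^2m^{-3}(1+|y|)^2\}^k\le\begin{cases}C\phi(y)(C/m)^k,&|y|\le m,\\ C\phi(y)e^{2|y|},&|y|>m.\end{cases}$$
Since $g_0=p\ge\phi/C_0$, the function $g$ is positive on $[-m,m]$. Moreover, both $\int_{|y|>m}|g|$ and $\|g_m\|_1$ are $O(n^{-6})$.

The derivative of $g*\phi_{(0,\sigma)}$ with respect to $\sigma^2$ telescopes, by the heat equation. Integrating it gives $\|g*\phi_{(0,\sigma)}-p\|_1\le\|g_m\|_1$. Truncating $g$ to $[-m,m]$ and normalizing therefore yields a normal mixture within $O(n^{-6})$ of $p$.

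Apply Lemma 6 with $a=m^2$ and $\delta=n^{-6}$. By Carathéodory's theorem, some mixing measure on $[-m,m]$ with $O(\log^{10}n)$ atoms has the same average of the approximating kernels. Its mixture is within $O(n^{-6})\le n^{-5}$ of $p$. ∎
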